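# Anything but Stretching: Sampling from Streams of Nonexpansive Updates

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Cohen, Cormode and Duffield showed that a cache of $k$ keys can give unbiased, uncorrelated estimates of nonnegative weights under signed additive updates. We consider updates that apply a function to the weight of a key, in a stream fixed in advance, and determine which functions can be supported.

For nondecreasing 1-Lipschitz functions, we keep both guarantees with two numbers per cached key. We also bound the variance for a key of weight $v$ by $(1+o(1))vM/k$, where $M$ is the peak total weight, provided $k$ grows faster than the logarithm of the stream length. The constant is optimal. For arbitrary 1-Lipschitz functions on bounded integer weights, we obtain a fixed-size summary with unbiased, uncorrelated estimates, assuming fully random hashing. Its variance obeys the same bound up to polylogarithmic factors and an inverse-polynomial additive term. A variant without the hashing assumption reduces the space for estimating a sum under contractions from order $\varepsilon^{-6}$ to order $\varepsilon^{-2}$, which is optimal up to logarithmic factors.

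These results yield a dichotomy over the nonnegative reals. Take any family of locally bounded update functions that includes the signed updates. The total weight can be estimated in polylogarithmic space, to within every fixed fraction of a given bound on $M$, if and only if all the functions are 1-Lipschitz.

**Categories and Subject Descriptors:** G.3 [Probability and Statistics]: Probabilistic Algorithms

**Keywords:** sampling, data streams, nonlinear updates, subset sums

## 1. INTRODUCTION

A sample of a changing dataset has to be maintained without access to the keys it omits. This is well understood when every change adds a stated amount to a weight. Often, however, the size of a change depends on the weight itself:

- A queue with a finite buffer responds to an arrival by $v\mapsto\min\{v+\Delta,B\}$.
- A score may be discounted when an event occurs, $v\mapsto\theta v+\Delta$ with $0\le\theta\le1$, or raised to a floor, $v\mapsto\max\{v,B\}$.
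- A flag may be toggled, or a quantity replaced by its distance from a target, $v\mapsto|v-B|$.

A sampler that does not know $v$ cannot convert these operations into additions. They do share one property: none increases the distance between two weights. We show that this property suffices for subset-sum estimation, and that over the reals it is also necessary.

**Streaming Model.** Each key $i$ has a value $v_i\ge0$, initially zero. At each time step, an update $(i,g)$ performs
$$v_i\leftarrow g(v_i).$$
The map $g$ is *nonexpansive* if $|g(x)-g(y)|\le|x-y|$ for all $x,y$, and *monotone* if it is nondecreasing. A *signed update* is the map $x\mapsto[x+\Delta]^+$, where $[z]^+=\max\{z,0\}$. The algorithm may evaluate $g$ while processing that update, but not later. The stream does not depend on the algorithm's random choices.

We write $v_i(s)$ for the value after step $s$. For a query at time $t$, the *peak mass* is
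$$M=\max_{s\le t}\sum_i v_i(s).$$
We define $M_r$ in the same way, omitting the $r$ largest values at each time $s$. A query asks for $v(P)=\sum_{i\in P}v_i(t)$, where $P$ is a fixed set of keys revealed at query time. The peak mass can be arbitrarily smaller than the total weight ever inserted.

### 1.1 Prior Work on Stream Sampling

Sample and Hold (SH) and its fixed-size adaptive form (aSH) originate with Gibbons and Matias [10] and Estan and Varghese [7]. Gemulla, Lehner and Haas [9] added unit decrements. Our starting point is the work of Cohen, Cormode and Duffield [4]. Their main result (Theorems 3.3 and 3.5) is that aSH extends to signed updates with unbiased, uncorrelated estimates. They express the variance through the algorithm's random thresholds, without bounding it in terms of the input.

For increment-only streams, Cohen [3] gave variance bounds for aSH. She also derived estimators of $f(v_i)$ that use $f$ and its derivative at the stored count. We use an estimator of this form as an invariant.

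Streams with increments and resets were studied by Pavan et al. [15], Lin et al. [14], and Cohen, Gribelyuk, Nelson and Stemmer [5]. Relative error requires linear space in that model, and [5] accordingly measures error against the peak value of the statistic. Their sketches withstand adaptive inputs, which we do not consider.

The closest result on general updates is due to Lin, Nguyen, Swartworth and Woodruff [14]. They allow insertions together with contractions, which are nonexpansive maps that shrink the value. They observe that such maps cannot enlarge the error of a counter, a fact we also use. Under the promise that the final total is at least a fraction $\beta$ of all weight inserted, they estimate the total to relative error $\varepsilon$ in $\tilde O(\varepsilon^{-6}\beta^{-2})$ bits (Theorem 5.4, with $p=1$ and $\beta=1-\alpha$). Their lower bound, which holds already for resets, is $\Omega(\varepsilon^{-2}\beta^{-1}\log n)$ for $n$ keys (Theorem 6.1).

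**Other models.** Turnstile $L_p$ samplers [1, 12] have guarantees relative to the current norm. They rest on linear sketches, and so require additive updates.

### 1.2 Our Results

- **Monotone nonexpansive updates (Section 2).** Given access to $g$ and its derivative, we extend the main result of [4] to all such updates, with the same storage. For $k\ge16\ln(et)$ we prove
$$\mathsf{Var}[\hat v_i]\le\Big(1+O\big(\sqrt{\ln(et)/k}\big)\Big)\frac{v_iM}{k}.$$
The leading constant is optimal. The bound applies in particular to the original algorithm of [4].

- **All nonexpansive updates (Section 3).** Suppose values are integers, and that $N$ bounds the values, the number of keys and the stream length. With fully random hashing and $K>\log_2N$, a summary of $O(K\log^2N)$ numbers gives unbiased, uncorrelated estimates with variance $O((v_i+N^{-6})M\log^3N/K)$. A variant with explicit hash functions uses $O(\varepsilon^{-2}\beta^{-1}\log^7N)$ bits, and with probability $3/4$ has relative error $\varepsilon$ whenever $v(P)\ge\beta M$. This closes the gap in [14] for sums, up to logarithmic factors, under a weaker promise.

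- **No other updates (Section 4).** Over the reals, adding to the signed updates any one locally bounded map that is not nonexpansive forces linear space. This holds even when the peak mass and the permitted additive error are constants.

The second result needs the main new idea: a cascade of SH counters that delays updates and composes them. Our study is theoretical, and we report no experiments.

## 2. ASH WITH MONOTONE UPDATES

In this section every update is monotone and nonexpansive on $[0,\infty)$. Hence $g(x)=g(0)+\int_0^xg'$ for some Borel function $g'$ with values in $[0,1]$. We assume that such a $g'$ is supplied with $g$.

As in [4], a key has a count $c\ge0$ and a threshold $\tau\ge0$, and its estimate is $\hat v=c+\tau$. The key is cached exactly when $(c,\tau)\ne(0,0)$. We process an update by the chain rule:
$$(c,\tau)\leftarrow\big(g(c),\,g'(c)\tau\big).\tag{1}$$

Unbiasedness of $c+\tau$ is too weak an inductive hypothesis for nonlinear maps. Call $\varphi$ a *test function* if it is nonnegative, Borel and locally bounded, and put
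$$\Lambda(\varphi)=\int_0^c\varphi+\tau\varphi(c).$$
This is the form of the estimator in [3] for $\int_0^v\varphi$. It vanishes for an uncached key, and $\Lambda(1)=\hat v$.

### 2.1 Raising the threshold

We recall the subsampling step of [4]. Let $U$ be uniform on $(0,1)$, let $X$ be an independent exponential variable of mean 1, and set $T=\max\{\tau/U,\,c/X\}$. For $\sigma>0$ define
$$R_\sigma(c,\tau)=\begin{cases}(c,\max\{\tau,\sigma\})&\text{if }\sigma<\tau/U,\\(c-\sigma X,\ \sigma)&\text{if }\tau/U\le\sigma<c/X,\\(0,0)&\text{if }T\le\sigma.\end{cases}$$

**Lemma 2.1.** *For fixed $\sigma$, the operation $R_\sigma$ preserves every $\Lambda(\varphi)$ in expectation.*

*Proof.* If $\tau\ge\sigma$, the state does not change. Otherwise let $\Phi(x)=\int_0^x\varphi$. With probability $\tau/\sigma$, the new value of $\Lambda(\varphi)$ is $\Phi(c)+\sigma\varphi(c)$. In the remaining case its conditional mean is
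$$\int_0^c\frac{e^{-(c-x)/\sigma}}{\sigma}\big(\Phi(x)+\sigma\varphi(x)\big)\,dx=\Big[e^{-(c-x)/\sigma}\Phi(x)\Big]_0^c=\Phi(c).$$
The overall mean is $\Phi(c)+\tau\varphi(c)$. □

### 2.2 Keeping the cache bounded

**Algorithm 1: aSH with monotone updates.** On update $(i,g)$:

1. Apply (1) to $(c_i,\tau_i)$.
2. If $k+1$ keys are now cached, draw independent $U_j,X_j$ for each of them and compute $T_j$. Let $\sigma=\min_jT_j$, and apply $R_\sigma$ to every cached key using these same draws.

Given the state, the $T_j$ are positive, independent and atomless, so step 2 almost surely ejects exactly one key. For signed updates, take $g'(x)=\mathrm I(x+\Delta>0)$, where $\mathrm I$ is the indicator function. The procedure is then Algorithm 3 of [4].

**Lemma 2.2.** *Let $J$ be a set of at most $k$ keys, with test functions $\varphi_j$. After either step of Algorithm 1,*
$$\mathsf E\prod_{j\in J}\Lambda_j(\varphi_j)=\prod_{j\in J}\int_0^{v_j}\varphi_j.\tag{2}$$

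*Proof.* We use induction over the steps, for all $J$ and all test functions together. The identity holds initially.

Consider step 1 with $i\in J$. Put $b=\int_0^{g(0)}\varphi_i$ and $\psi=(\varphi_i\circ g)g'$. A change of variables gives
$$\Lambda_i^{\rm new}(\varphi_i)=b+\Lambda_i^{\rm old}(\psi),\qquad\int_0^{g(v_i)}\varphi_i=b+\int_0^{v_i}\psi.\tag{3}$$
The hypothesis for $J$ and $J\setminus\{i\}$ now yields (2).

For step 2, we fix the randomness of the other keys, as in [4]. Condition on the state. If some member of $J$ is uncached, the product is zero before and after the step.

Otherwise let $\sigma_J$ be the least $T_j$ among cached keys outside $J$. There is such a key because $|J|\le k$. If $T_j>\sigma_J$ for all $j\in J$, then $\sigma=\sigma_J$. If not, both $R_\sigma$ and $R_{\sigma_J}$ eject a member of $J$. In either case, replacing $\sigma$ by $\sigma_J$ leaves the product unchanged. Given the draws outside $J$, the threshold $\sigma_J$ is fixed and the keys of $J$ are processed independently. Lemma 2.1 applies to each factor. □

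**Theorem 2.3.** *Let $k\ge2$. Under monotone nonexpansive updates, Algorithm 1 holds at most $k$ keys between updates, and its estimates are nonnegative, unbiased and pairwise uncorrelated. At time $t$, for all integers $r\ge0$ and $2\le m<k-r$,*
$$\mathsf{Var}[\hat v_i]\le\frac m{m-1}\,t^{1/m}\,\frac{v_iM_r}{k-r-m+1}.\tag{4}$$
*In particular, if $k-r\ge16\ln(et)$, then*
$$\mathsf{Var}[\hat v_i]\le\left(1+O\Big(\sqrt{\tfrac{\ln(et)}{k-r}}\Big)\right)\frac{v_iM_r}{k-r}.\tag{5}$$

Unbiasedness and zero covariance are the cases $|J|=1,2$ of (2), with $\varphi_j=1$. We prove the variance bounds next.

### 2.3 Estimation variance

*Proof of (4) and (5).* We have $\hat v_i^2=\Lambda_i(x\mapsto2x)+\tau_i^2$, so (2) gives $\mathsf{Var}[\hat v_i]=\mathsf E[\tau_i^2]$.

If an ejection occurs at time $s$, let $Z_s$ be the least $T_j$ over cached keys $j\ne i$. Otherwise let $Z_s=0$. Rule (1) never increases $\tau_i$, and an ejection at time $s$ uses $\sigma\le Z_s$. So $\tau_i\le\max_sZ_s$. Since also $\tau_i\le\hat v_i$,
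$$\mathsf{Var}[\hat v_i]\le\int_0^\infty\mathsf E\big[\hat v_i(t)\,\mathrm I(\max_{s\le t}Z_s>y)\big]\,dy.\tag{6}$$

Fix $s$ and $y$. Work backwards from time $t$, using (3) and the one-key case of the ejection argument in Lemma 2.2. This shows that the expectation of $\hat v_i(t)$, given the history through time $s$, is $b+\Lambda_i(\varphi)$ for a deterministic $b\ge0$ and a deterministic test function $\varphi$. Taking expectations gives
$$b+\int_0^{v_i(s)}\varphi=v_i(t).$$

The ejection at time $s$ preserves the mean of $\Lambda_i(\varphi)$ even given the other keys' draws, and those draws determine $Z_s$. Therefore
$$\mathsf E[\hat v_i(t)\,\mathrm I(Z_s>y)]=\mathsf E\big[(b+\Lambda_i(\varphi))\Pr[Z_s>y\mid\text{state}]\big],\tag{7}$$
where the right side refers to the state after step 1 at time $s$.

We bound this probability by symmetric polynomials, in the manner of [17]. Let $H$ consist of $i$ and the $r$ heaviest keys at time $s$, and let $\kappa=k-r$. If $Z_s>y$, at least $\kappa$ cached keys outside $H$ have $T_j>y$. Given the state, these events are independent, and $\Pr[T_j>y]\le\tau_j/y+c_j/y=\hat v_j/y$. Counting $m$-subsets gives
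$$\Pr[Z_s>y\mid\text{state}]\le\binom\kappa m^{-1}\sum_{|J|=m,\ J\cap H=\emptyset}\ \prod_{j\in J}\frac{\hat v_j}y.$$
Since $m+1\le k$, we may apply (2) to $J$ and to $J\cup\{i\}$. Hence (7) is at most
$$v_i(t)\,\frac{(M_r/y)^m}{m!\binom\kappa m}\le v_i(t)\left(\frac{M_r}{(\kappa-m+1)y}\right)^m.$$

Put $y_0=t^{1/m}M_r/(\kappa-m+1)$. Summing over $s$, the integrand in (6) is at most $v_i(t)\min\{1,(y_0/y)^m\}$. Integration proves (4). The choice $m=\lceil\sqrt{\kappa\ln(et)}\rceil$ gives (5). □

A standard argument shows that the leading constant is optimal. Insert $n$ keys of weight $M/n$. For any unbiased estimates of which at most $k$ are nonzero, Cauchy–Schwarz gives
$$\sum_i\mathsf{Var}[\hat v_i]\ge M^2/k-M^2/n.$$
With $t=n=k^2$, this matches (5) for $r=0$ up to a factor $1+o(1)$.

## 3. SAMPLING WITH NON-MONOTONE UPDATES

The SH distribution itself cannot be maintained under more general maps. Let $\pi_v$ be the law of $[v-\tau X]^+$, which is the law of the fixed-threshold counter in [4, Theorem 2.1]. Suppose some randomized rule on counters takes $\pi_v$ to $\pi_{g(v)}$ for every $v$. For $u>v$ we have $\pi_u\ge e^{-(u-v)/\tau}\pi_v$ as measures, and so $\pi_{g(u)}\ge e^{-(u-v)/\tau}\pi_{g(v)}$. Comparing supports gives $g(v)\le g(u)$. Comparing the atoms at zero gives $g(u)-g(v)\le u-v$.

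We therefore apply SH to monotone envelopes of the updates, and use it only to decide which updates to hold.

Throughout this section, updates are nonexpansive maps on the nonnegative integers. Keys lie in $\{1,\dots,N\}$, and the values and stream length are at most $N$, for a known $N\ge2$. We replace each $g$ by $\min\{g,N\}$, which changes no value. Let $L$ be the least integer with $2^L>N$. We assume $M\ge1$, since for $M=0$ all the estimates below are zero.

### 3.1 An integer counter

Mark each element of $\{1,\dots,w\}$ independently with probability $q$. Let $\mathrm{SH}_q(w)$ be the law of the largest marked element, taken to be 0 if there is none.

For a monotone nonexpansive integer map $h$, define $\mathrm{Step}(c,h)$ to be $h(c)$ if $c>0$ and $h(c)>h(c-1)$. Otherwise it is a fresh draw from $\mathrm{SH}_q(h(c))$.

**Lemma 3.1.** *If $c\sim\mathrm{SH}_q(w)$, then $\mathrm{Step}(c,h)\sim\mathrm{SH}_q(h(w))$.*

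*Proof.* Call $z\in\{1,\dots,w\}$ rising if $h(z)>h(z-1)$. The map $h$ sends the rising elements bijectively and in order onto $\{h(0)+1,\dots,h(w)\}$. Carry their marks along, and mark $\{1,\dots,h(0)\}$ afresh. This gives an independent marking of $\{1,\dots,h(w)\}$.

Given $c$, nothing above $h(c)$ is marked. If $c$ is rising, then $h(c)$ is marked. Otherwise the marking of each element of $\{1,\dots,h(c)\}$ is fresh or comes from below $c$, and conditioning on $c$ does not affect it. So Step has the conditional law of the largest new mark. □

### 3.2 Tracking one key

A *tracker at scale* $\eta\in\{1,\dots,N\}$ follows a single key. It has stages $0,\dots,L$ and parameters
$$q=\min\{1,10L/\eta\},\qquad\delta_j=(j+1)\eta.$$
Stage $j$ has a list of updates, initially empty, and a counter $c_j$, initially zero. The stages use independent randomness. The lists are only a descriptive device and will not be stored.

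**Algorithm 2: Tracker at scale $\eta$.**

1. Each update of the key is delivered to stage 0 as a batch of length one.
2. When stage $j$ receives a batch whose composition is $G$, it appends the batch to its list and sets $c_j\leftarrow\mathrm{Step}(c_j,h)$, where
$$h(w)=\Big[\max_{0\le y\le w+\delta_j}G(y)-\delta_j\Big]^+.\tag{8}$$
If now $c_j=0$, the stage *releases*: it passes its whole list to stage $j+1$ as one batch. Batches leaving stage $L$ are discarded.
3. At the end of every time step $s$, whichever key was updated, the stages with $2^j\mid s$ are *flushed* in increasing order of $j$. A flush sets $c_j=0$ and passes on the list if it is nonempty.
4. The output $x$ is the result of applying all undiscarded updates, in stream order, to 0.

The map (8) is monotone and nonexpansive. The flush schedule is the binary one of the logarithmic method [2], and stage $L$ is never flushed. Between time steps, a list is nonempty exactly when its counter is positive. We call the tracker *active* if some counter is positive.

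**Lemma 3.2.** *An inactive tracker needs no storage and has $x=0$. An active tracker needs $O(L)$ integers of $O(L)$ bits.*

*Proof.* Whenever stage $j$ receives a batch or is flushed, all lower lists are empty. Each batch therefore consists of all the updates that have not yet reached the receiving stage.

For stage $j$, maintain the images of the integer intervals $[0,c_j+\delta_j]$ and $[0,c_j+\delta_j-1]$ under these updates. The images are integer intervals, and each new update can be applied to them on arrival. They determine $h(c_j)$ and $h(c_j-1)$, which is all that Step needs. They are reinitialized after each batch and each flush.

Maintain $x$ by applying each update on arrival, and reset it to zero when stage $L$ releases. When the tracker is inactive, all these variables have their initial values. □

### 3.3 Accuracy and cache occupancy

An envelope can stay large after the true value has become small. This could leave many trackers active for keys of negligible value. We show that it does not happen at stage $j$ while the values seen there stay at most $\delta_j$. We also show that the preceding stage keeps them there, unless the key is heavy at a flush time.

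**Lemma 3.3.** *Fix a time $t$. Except with probability $(L+1)N^{-9}$, a tracker satisfies $|x-v(t)|\le(L+2)\eta$. If every key has a tracker at scale $\eta$, the expected number active at time $t$ is at most $13L^2M/\eta$.*

*Proof.* Let $u_j$ be the result of applying to 0 all updates that have reached stage $j$. Define $u_{L+1}$ in the same way from the discarded updates. Let $w_j$ start at zero, evolve by $w_j\leftarrow h(w_j)$ on each batch, and return to zero at each flush of stage $j$.

The randomness of the lower stages determines the batches sent to stage $j$, and hence $w_j$. Conditional on that randomness, Lemma 3.1 gives $c_j\sim\mathrm{SH}_q(w_j)$.

Say that the tracker *fails* if some stage releases while $w_j>\eta$. Each stage receives at most $N$ batches, so the failure probability is at most
$$(L+1)N(1-q)^\eta\le(L+1)N^{-9}.$$

A *phase* of stage $j$ starts at the end of a step $s$ divisible by $2^j$, including $s=0$. It lasts until just before that stage's next flush. At its start, $u_j=u_{j+1}=v(s)$ and $w_j=0$. We establish two claims.

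**(a)** *If the tracker does not fail and $v(s)\le\delta_j$, then $u_{j+1}\le\delta_{j+1}$ throughout the phase.*

The inequality $u_j\le w_j+\delta_j$ holds at the start and is preserved by (8). During the phase, $u_{j+1}$ changes only at a release. It then becomes $u_j\le\eta+\delta_j=\delta_{j+1}$.

**(b)** *As long as $u_j\le\delta_j$ has held throughout the phase, $w_j\le u_j$.*

This holds at the start. Suppose $w_j\le u_j\le\delta_j$ before a batch $G$. Every $y\in[0,w_j+\delta_j]$ then lies within $\delta_j$ of $u_j$. So $G(y)\le G(u_j)+\delta_j$, and $h(w_j)\le G(u_j)$.

For accuracy, note that $x$ and $v(t)$ result from applying the same nonexpansive map to 0 and to $u_{L+1}$. Apply (a) to the single phase of stage $L$. In the absence of failure, $|x-v(t)|\le u_{L+1}\le(L+2)\eta$.

For occupancy, let $s_j=2^j\lfloor t/2^j\rfloor$. Call a key *light* if $v(s_j)\le\eta$ for all $0\le j\le L$. At most $(L+1)M/\eta$ keys are not light.

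Take a light key whose tracker does not fail, and let $j\ge1$. The period from $s_j$ to $t$ is covered by at most two phases of stage $j-1$, starting at $s_j$ and $s_{j-1}$. By (a), $u_j\le\delta_j$ in both. The flush between them, if there is one, sets $u_j=v(s_{j-1})\le\eta$. Claim (b) therefore gives $w_j\le u_j$ at time $t$.

If this tracker is active, take the least $j$ with $c_j>0$. We have $j\ge1$, because stage 0 is flushed at every step. All lower lists are empty, so $u_j=v(t)$. Thus for a light key,
$$\Pr[\text{active}]\le\Pr[\text{fail}]+\sum_{j=1}^L\Pr[c_j>0,\ w_j\le v(t)]\le(L+1)N^{-9}+Lq\,v(t).$$
The last inequality conditions on the lower stages only, under which $\Pr[c_j>0]\le qw_j$. Summing over all keys, the expected number active is at most
$$(L+1)M/\eta+(L+1)N^{-8}+10L^2M/\eta\le13L^2M/\eta.\qquad\square$$

### 3.4 An unbiased summary of fixed size

We now track a few keys accurately and many keys coarsely, in the spirit of [11, 1]. A randomized telescoping sum, as in [16], removes the bias.

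Conceptually, give each key independent trackers numbered $1,\dots,L-1$, where tracker $\ell$ has scale $2^\ell$ and output $x_{i\ell}$. Tracker 0 is an exact counter, active when the value is positive. Define
$$y_{i0}=v_i,\qquad y_{i\ell}=[x_{i\ell}-(L+2)2^\ell]^+\quad(0<\ell<L),\qquad y_{iL}=0.$$
For $0\le\ell<L$, put $D_{i\ell}=y_{i\ell}-y_{i,\ell+1}$. Then $\sum_\ell D_{i\ell}=v_i$ on every outcome, including failures.

If all trackers of $i$ meet the accuracy bound of Lemma 3.3, then $[v_i-2(L+2)2^\ell]^+\le y_{i\ell}\le v_i$ for all $\ell$. In that case $|D_{i\ell}|\le\min\{v_i,\,4(L+2)2^\ell\}$. In every case $|D_{i\ell}|\le N$. Summing two geometric series and adding the contribution of failures gives
$$\sum_\ell2^{-\ell}\,\mathsf E[D_{i\ell}^2]=O\big(L(v_i+N^{-6})\big).\tag{9}$$

Let $A_\ell(s)$ be the set of keys whose tracker $\ell$ or $\ell+1$ is active at time $s$. Keys belong to this set independently, and $D_{i\ell}=0$ for keys outside $A_\ell(t)$. For $s\le t$, Lemma 3.3 gives
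$$\mathsf E|A_\ell(s)|\le\mu_\ell:=26L^2M/2^\ell.\tag{10}$$

**Algorithm 3: Sampling with nonexpansive updates.** Let $\rho_\ell(i)$ be independent uniform hash values in $(0,1)$. Start with $p_\ell=1$ for $0\le\ell<L$.

1. Run trackers $\ell$ and $\ell+1$ for the keys with $\rho_\ell(i)<p_\ell$, storing only active trackers. Adjacent levels share their common tracker.
2. After each time step $s$, halve $p_\ell$ as often as needed for $S_\ell=\{i\in A_\ell(s):\rho_\ell(i)<p_\ell\}$ to have at most $K$ members. This is Wegman's rule [8].
3. Report $\hat v_i=\sum_{\ell:\,i\in S_\ell}D_{i\ell}/p_\ell$.

The rates only decrease, so every tracker that is needed has been simulated from the start.

**Theorem 3.4.** *Let $K\ge L$, and assume fully random hash values. Under nonexpansive integer updates with the bound $N$ above, Algorithm 3 stores $O(K\log^2N)$ numbers. Its estimates are unbiased and pairwise uncorrelated, and*
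$$\mathsf{Var}[\hat v_i]=O\left(\frac{(v_i+N^{-6})\,M\log^3N}{K}\right).$$

The algorithm does not need to know $M$. Unlike those of Section 2, its estimates can be negative.

*Proof.* The storage bound follows from Lemma 3.2.

Condition on the randomness of all the conceptual trackers, and fix a level $\ell$. Call $p\in\{1,\frac12,\frac14,\dots\}$ *feasible* if every $A_\ell(s)$ with $s\le t$ has at most $K$ keys with hash value below $p$. Then $p_\ell$ is the largest feasible rate.

We use threshold substitution [6, 18]. For $|J|\le2$, let $p^J$ be the largest feasible rate after the hash values of $J$ are set to zero. This change does not affect the feasibility of rates exceeding $\max_{j\in J}\rho_\ell(j)$. So if either $p_\ell$ or $p^J$ exceeds that maximum, the two are equal. Moreover, $p^J$ is independent of the hash values of $J$.

It follows that the variables $\xi_{i\ell}=\mathrm I(\rho_\ell(i)<p_\ell)/p_\ell$ satisfy
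$$\mathsf E[\xi_{i\ell}]=1,\qquad\mathsf E[\xi_{i\ell}\xi_{j\ell}]=1\quad(i\ne j),\qquad\mathsf{Var}[\xi_{i\ell}]=\mathsf E[1/p^{\{i\}}-1].$$
Different levels are conditionally independent. Thus the estimates $\hat v_i=\sum_\ell D_{i\ell}\xi_{i\ell}$ have conditional means $v_i$ and conditional covariances zero. The means are constants, so both statements also hold unconditionally.

For the variance, let $a=\max_{s\le t}|A_\ell(s)\setminus\{i\}|$. If $a<K$, then $p^{\{i\}}=1$. In general, with the hash value of $i$ set to zero, a rate $p$ is infeasible with probability at most
$$N\binom aKp^K\le(2eap/K)^K.$$
Hence $\Pr[1/p^{\{i\}}>z]\le(4ea/(Kz))^K$ for $z\ge1$. Integrating the minimum of this bound and 1 gives
$$\mathsf{Var}[\xi_{i\ell}\mid\text{trackers}]\le\frac{8e}K\,a\,\mathrm I(a\ge K).$$

Now average over the trackers. By (10) and independence across keys, $\Pr[a\ge z]\le N(e\mu_\ell/z)^z$ for integers $z\ge1$. Splitting at $a=8e\mu_\ell$, and using $2^K>N$,
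$$\mathsf E[a\,\mathrm I(a\ge K)]\le8e\mu_\ell+Ne\mu_\ell\sum_{z\ge K}8^{1-z}=O(\mu_\ell).$$
Finally, $a$ depends only on keys other than $i$, so it is independent of $D_{i\ell}$. Therefore
$$\mathsf{Var}[\hat v_i]=O\Big(\sum_\ell\mathsf E[D_{i\ell}^2]\,\mu_\ell/K\Big),$$
and (9) completes the proof. □

### 3.5 Removing the hashing assumption

If we ask only for accuracy with constant probability, explicit hash functions suffice.

**Corollary 3.5.** *Let $\varepsilon,\beta\in(0,1]$. Under nonexpansive integer updates with the bound $N$ above, there is an algorithm using $O(\varepsilon^{-2}\beta^{-1}\log^7N)$ bits, hash functions included, that estimates any fixed $v(P)$ to within $\varepsilon\max\{v(P),\beta M\}$ with probability at least $3/4$.*

*Proof.* If $\beta<1/N$, store all values. Otherwise set $K=\lceil CL^3/(\varepsilon^2\beta)\rceil$ for a large constant $C$.

Run one copy of Algorithm 3 for each guess $M'\in\{1,2,4,\dots,4^L\}$, with three changes:

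- Fix $p_\ell$ at $\min\{1,K2^\ell/(26L^2M')\}$, rounded down to a power of two.
- For each level, draw an independent $3L$-wise independent hash function with $O(L)$-bit values.
- Abandon the copy if some $|S_\ell|$ exceeds $5K$.

Answer from the smallest surviving guess, or arbitrarily if there is none. The total space is $O(KL^4)$ bits.

Let $M^*<2M$ be the least guess that is at least $M$. In that copy, each $|S_\ell|$ is a sum of $3L$-wise independent indicators with mean at most $K$. Counting $3L$-subsets shows that it exceeds $5K$ with probability at most $(K/(5K-3L))^{3L}\le2^{-3L}$. The copy is therefore abandoned with probability at most $NL2^{-3L}\le1/8$.

Consider the estimate that copy $M'$ would give if it were never abandoned. It is unbiased. By pairwise independence and (9), its variance is $O(L^3M'(v(P)+N^{-5})/K)$. These bounds form a geometric series over $M'\le M^*$. For large $C$, Chebyshev's inequality and a union bound show that all these estimates have the required accuracy, except with probability $1/8$. □

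In the model of [14], $M$ is at most the total weight inserted. Their promise thus implies $v(P)\ge\beta M$ when $P$ contains all keys. For polynomially bounded streams, Corollary 3.5 matches their lower bound up to logarithmic factors.

## 4. EXPANSIVE UPDATES

We return to real values. The *total weight problem* has parameters $n$, $\bar M>0$ and $\varepsilon\in(0,1)$. The input has at most $n$ updates on $n$ keys and peak mass at most $\bar M$. The final total must be estimated to within $\varepsilon\bar M$ with probability at least $3/4$.

**Theorem 4.1.** *Let $\mathcal G$ be a family of locally bounded maps $[0,\infty)\to[0,\infty)$ that contains all signed updates.*

*(i) If every map in $\mathcal G$ is nonexpansive, the total weight problem can be solved in $O(\varepsilon^{-2}\log^7(2n/\varepsilon))$ bits.*

*(ii) Otherwise, there are constants $\varepsilon$ and $\bar M$, depending only on $\mathcal G$, for which every one-pass algorithm needs $\Omega(n)$ bits.*

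*Proof.* (i) Let $\gamma=\varepsilon\bar M/(2n)$, and replace $g$ by the integer map $z\mapsto\lfloor g(\gamma z)/\gamma\rfloor$. This map is nonexpansive. In the original units, each update adds at most $\gamma$ to the error of its key and does not enlarge earlier errors. So the total error is at most $\varepsilon\bar M/2$, and the integer stream has peak mass at most $2\bar M/\gamma=4n/\varepsilon$. Apply Corollary 3.5 with $N=\lceil4n/\varepsilon\rceil$, $\beta=1$ and accuracy $\varepsilon/4$.

(ii) Choose $g\in\mathcal G$, $a\ge0$ and $d>0$ with $|g(a+d)-g(a)|=\lambda d$ and $\lambda>1$. Fix an integer $m_0\ge1/(\lambda-1)$.

For $m>m_0$, divide $[a,a+d]$ into $m$ equal intervals. One of them, starting at $a_m$, satisfies
$$|g(a_m+d/m)-g(a_m)|\ge\lambda d/m\ge d/(m-1).$$
Consider three updates: add $a_m$, apply $g$, and then subtract
$$\max\{g(a_m),\,g(a_m+d/m)\}-d/(m-1),$$
clipping at zero. Together they map $\{0,d/m\}$ onto $\{0,d/(m-1)\}$ by a known bijection.

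We reduce from INDEX. Alice holds $b=\lfloor n/5\rfloor>m_0$ bits, and Bob holds a position $i$. Any one-way protocol in which Bob recovers bit $i$ with probability $3/4$ uses $\Omega(b)$ bits [13].

Alice adds $d/b$ to each key whose bit is one, and sends the algorithm's state. Bob clears every key except $i$ by subtracting $d$. He then applies the three updates to key $i$ for $m=b,b-1,\dots,m_0+1$. The final total is $0$ or $d/m_0$, and it determines Alice's bit.

The stream has at most $5b\le n$ updates. Its peak mass is at most
$$\bar M=d+\max\Big\{a+d,\ \sup_{[a,a+d]}g\Big\}.$$
With $\varepsilon=d/(3m_0\bar M)$, the estimate distinguishes the two possible totals. □

## 5. CONCLUDING REMARKS

The guarantees that [4] proved for signed updates hold for all monotone nonexpansive maps, with the same storage and asymptotically optimal worst-case variance. On bounded integer values, monotonicity can be dropped at polylogarithmic cost. Over the reals, in the setting of Theorem 4.1, nonexpansiveness cannot be dropped.

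We have not optimized the logarithmic factors or the update time in Section 3, and we do not know how many of those factors are necessary. Our proofs also assume a stream fixed in advance. It is open whether the robustness that [5] obtains for resets extends to all nonexpansive updates.
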